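\documentclass[11pt,a4paper]{article}
\title{\bf Tensorization of Kantorovich Rates for Empirical Measures: Optimal Bounds for Products of Laws on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathrm{W}}
\def\T{\mathrm{T}}
\def\K{\mathrm{K}}
\def\d{\textup{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
In the bound of Li and Wu for empirical measures of the Laguerre model with nonnegative parameters, the reciprocal exponents of the one-dimensional factors add up. We determine how far this passage from one to $N$ dimensions can be improved for arbitrary products of laws on $\R$. If the mean squared Kantorovich distance of the $i$-th factor is $O(n^{-1/d_i})$ with $d_i\ge1$, then that of the product is at most $n^{-1/D+o(1)}$, where $D=\max\{\max_i d_i,N/2\}$ for $N\ne3$ and $D=\max\{\max_i d_i,1+\frac12\min_i d_i\}$ for $N=3$. Examples show that $D$ cannot be lowered. We obtain the optimal exponent for every order $p\in(1,\infty)$, provided $d_i\ge\max\{1,2/p\}$. We also find, up to constants, the largest $m$ such that the mean cost of $n$ samples from any product law is controlled by that of $m$ samples from its factors. The answer changes at $p=2N-2$.
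\end{abstract}

\section{Introduction}\hskip\parindent
Fix $p\in(1,\infty)$, and let $\mathcal P_p(\R^N)$ be the set of Borel probability measures on $\R^N$ with finite $p$-th moment. The Kantorovich (or Wasserstein) distance on this set is
$$\W_p(\mu,\mu')=\inf_\pi\Big(\int|x-y|^p\,\pi(\d x,\d y)\Big)^{1/p},$$
where $\pi$ ranges over the couplings of $\mu$ and $\mu'$. Given independent random variables $X_1,X_2,\dots$ with law $\mu\in\mathcal P_p(\R^N)$, we study the decay of
$$\T_n(\mu):=\E\big[\W_p(\mu_n,\mu)^p\big],\qquad \mu_n=\frac1n\sum_{j=1}^n\delta_{X_j}.$$

On the line, Bobkov and Ledoux \cite{BL} developed a detailed theory for general laws. For $N\ge2$, the bounds under moment conditions \cite{DSS,FG} are at best of order $n^{-\min\{1/2,p/N\}}$. Faster rates are possible when $p>N/2$, and they have been obtained for laws with regular densities. See \cite{AKT,AST,AGGT} for the uniform law, and \cite{Led,LZ,Tal,CP,CGPT} for Gaussian and other rotationally symmetric laws.

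Li and Wu \cite{LW} treated the Laguerre model, which is a product of Gamma laws with shape parameters $1+\alpha_i\ge1/2$. Its intrinsic distance is Euclidean in the coordinates $2\sqrt{x_i}$. Let $p=2$ and $d_i=1+\alpha_i\ge1$. Up to logarithms, their theorem gives the bound $n^{-1/d_i}$ for the $i$-th factor, and the bound
\begin{equation}\label{sumrule}
n^{-1/D},\qquad D=d_1+\cdots+d_N,
\end{equation}
for the product. The sum appears because the heat kernel of a product is the product of the heat kernels. What is the best rule of this kind? In other words, what do the rates of the factors imply about the rate of the product?

We answer this question for products of laws on the line, without any regularity assumption. For $p=2$, the optimal replacement for \eqref{sumrule} is
\begin{equation}\label{newrule}
D=\begin{cases}
\max_i d_i,&N=2,\\
\max\{\max_i d_i,\ 1+\frac12\min_i d_i\},&N=3,\\
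\max\{\max_i d_i,\ N/2\},&N\ge4.
\end{cases}
\end{equation}
The terms $\max_i d_i$ and $N/2$ come from the slowest marginal and from the uniform law on the cube. In dimension three there is a further obstruction, which is governed by the \emph{fastest} factor. For instance, three factors may all converge at least at the rate $n^{-2/3}$ of the cube, while their product has the rate $n^{-4/7+o(1)}$. Theorem \ref{thm1} gives the optimal exponent for every $p\in(1,\infty)$ when $d_i\ge\max\{1,2/p\}$. Theorem \ref{thm2} is a non-asymptotic comparison between a product and its factors, with a sample size that is optimal up to constants.

Our lower bounds show how much can be deduced from one-dimensional rates. They do not say that \eqref{newrule} is the exponent of the Laguerre model itself; see Remark \ref{lag}. We know of no earlier treatment of this question.

Several tools are borrowed. Repeated bisection goes back to \cite{AKT}, and multiscale couplings are used in \cite{DSS,FG}. Estimating $\W_p$ by a flux is the approach of \cite{AST,Led}. The functional $J$ below and the use of order statistics come from \cite{BL}. Lemma \ref{lemK} combines these with the $K$-functional of Ditzian and Totik \cite{DT} and the classical Kantorovich polynomials.

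Section 2 contains the statements and Section 3 the proofs.

\section{Preliminaries and main results}\hskip\parindent
Let $\lambda$ be the Lebesgue measure on the unit cube and $\lambda_n$ its empirical measure. We write $|R|=\lambda(R)$, and $\bar u=\min\{u,1-u\}$ for $u\in(0,1)$. If $\nu_i$ has quantile function $Q_i$, then $\mu=\nu_1\otimes\cdots\otimes\nu_N$ is the image $Q_\#\lambda$ of $\lambda$ under $Q(u)=(Q_1(u_1),\dots,Q_N(u_N))$. We may thus take $\mu_n=Q_\#\lambda_n$.

The sequence $\T_n(\mu)$ is nonincreasing, because $\W_p^p$ is convex and $\mu_{n+1}$ is the average of the empirical measures obtained by omitting one point. Sampling from an optimal coupling gives
\begin{equation}\label{lip}
\big|\T_n(\mu)^{1/p}-\T_n(\mu')^{1/p}\big|\le2\W_p(\mu,\mu').
\end{equation}

We write $a\preceq b$ for $a\le Cb$, and $a\asymp b$ for $a\preceq b\preceq a$. The constant $C$ depends only on $N$ and $p$, except in Theorem \ref{thm1}, its proof and Remark \ref{lag}. There it may also depend on the given laws and parameters.

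For positive numbers $d_1,\dots,d_N$, put $d_*=\max_i d_i$ and
\begin{equation}\label{defD}
\kappa_i(t)=\Big(\min\Big\{\frac{1-t}{p},\ \frac{d_i}{2}-t\Big\}\Big)_+,\qquad
D=\max_{0\le t\le d_*/2}\Big\{2t+\sum_{i=1}^N\kappa_i(t)\Big\}.
\end{equation}

\begin{theorem}\label{thm1}
Let $N\ge2$, $p\in(1,\infty)$ and $d_1,\dots,d_N\ge\max\{1,2/p\}$. Consider products $\mu=\nu_1\otimes\cdots\otimes\nu_N$ of laws in $\mathcal P_p(\R)$ such that
\begin{equation}\label{hyp}
\T_m(\nu_i)\preceq m^{-1/d_i},\qquad m\in\mathbb N,\ i=1,\dots,N.
\end{equation}
\begin{itemize}
\item[\rm(i)] Every such product satisfies $\T_n(\mu)\preceq n^{-1/D+\epsilon}$ for every $\epsilon>0$.
\item[\rm(ii)] There is such a product with $\T_n(\mu)\succeq n^{-1/D}(\log n)^{-2p}$ for all $n\ge2$. If $D>d_*$, its factors can be chosen to have bounded densities supported on compact intervals.
\end{itemize}
\end{theorem}

For $n\ge2$, let $m_0(n)=n/\log n$ if $N=2$ and $m_0(n)=n^{2/N}$ if $N\ge3$. Let $m(n)$ be the least integer that is at least
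\begin{equation}\label{defm}
\begin{cases}
m_0(n),&p<2N-2,\\
m_0(n)/\log n,&p=2N-2,\\
n^{(p+2N-2)/(Np)},&p>2N-2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm2}
Let $N\ge2$ and $p\in(1,\infty)$.
\begin{itemize}
\item[\rm(i)] For all $\nu_1,\dots,\nu_N\in\mathcal P_p(\R)$ and all $n\ge2$,
\begin{equation}\label{tensor}
\T_n(\nu_1\otimes\cdots\otimes\nu_N)\preceq\sum_{i=1}^N\T_{m(n)}(\nu_i).
\end{equation}
\item[\rm(ii)] For every large enough $n$ there is a compactly supported law $\nu$, which may depend on $n$ and is not a point mass, such that
$$\T_n(\nu^{\otimes N})\succeq\Big(\frac{k}{m(n)}\Big)^{p/2}\T_k(\nu),\qquad k\in\mathbb N.$$
Hence $m(n)$ cannot be replaced in \eqref{tensor} by any $k(n)$ for which $k(n)/m(n)$ is unbounded.
\end{itemize}
\end{theorem}

We add four comments.

\begin{remark}\label{remD}
The endpoints in \eqref{defD} give $D\ge\max\{d_*,N/p\}$. The expression in braces is at most $2t+N(1-t)/p$ for $t\le1$, and equals $2t$ for $t\ge1$. Therefore
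\begin{equation}\label{easyD}
D=\max\{d_*,N/p\}\qquad\text{if }d_*\ge2\text{ or }N\ge2p.
\end{equation}
If at most two of the $\kappa_i(t)$ are nonzero, the expression is at most $d_*$. So $D=d_*$ when $N=2$.

Now let $N=3$, $p=2$ and $d_1=\min_i d_i$. If all $\kappa_i(t)$ are positive, the expression is at most $2t+(d_1/2-t)+(1-t)=1+d_1/2$. This value is attained at $t=d_1-1$ if $d_1<2$, and is at most $d_*$ otherwise. This proves \eqref{newrule}.
\end{remark}

\begin{remark}
The condition $d_i\ge2/p$ follows from \eqref{hyp} unless $\nu_i$ is a point mass; see \cite{BL}. So does $d_i\ge1$ if in addition $p\le2$, or if $\nu_i$ has unbounded support, by \eqref{tail} below. Theorem \ref{thm1} leaves out the range $2/p\le d_i<1$, which concerns only compactly supported factors and $p>2$.
\end{remark}

\begin{remark}\label{lag}
The quantile function of the Laguerre factor, in the coordinate $2\sqrt{x}$, satisfies $Q'(u)\preceq\bar u^{-1}(\log(1/\bar u))^{-1/2}$ for every $\alpha_i>-1$. Let $p=2$, and apply Lemma \ref{lemK} with $G$ equal to $Q$ frozen outside $[1/m,1-1/m]$. This gives $\T_m\preceq(\log\log m)/m$ for large $m$. Thus, for all $\alpha\in(-1,\infty)^N$, \eqref{tensor} yields the bounds $(\log n)^2(\log\log n)/n$ if $N=2$ and $n^{-2/N}\log\log n$ if $N\ge3$.

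This is only an illustration. For $\alpha_i\ge-1/2$, Caffarelli's theorem \cite{Caf} makes the model a Lipschitz image of a Gaussian law, and \cite{Led,LZ} then give these bounds without the factor $\log\log n$.
\end{remark}

\begin{remark}
Suppose that all factors have the best one-dimensional rate $m^{-p/2}$. If $p<2N-2$, then \eqref{tensor} bounds the cost of the product by $m_0(n)^{-p/2}$, the rate of the cube. The case $N=p=2$ is critical, and there \eqref{tensor} gives $(\log n)^2/n$, the rate found in \cite{Led,LW} for the Gaussian law and for $\alpha=(-1/2,-1/2)$. Our extremal law in this case is a discretized exponential law. The argument for it follows Talagrand \cite{Tal}, who found the rate $(\log n)^3/n$ for exponential tails.
\end{remark}

\section{Proofs of the main results}\hskip\parindent
We first prove two lemmas. A \emph{bisection scheme} is a sequence $\mathcal R_0,\mathcal R_1,\dots$ of partitions of $(0,1)^N$ into boxes, where $\mathcal R_0$ is trivial and $\mathcal R_{k+1}$ is obtained by halving one side of each box of $\mathcal R_k$. Boundaries of boxes are ignored. Let $R_k(u)$ be the box of $\mathcal R_k$ containing $u$, and let $\delta_{k,i}(u)$ be the distance from $u_i$ to the endpoints of its $i$-th side. Put
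$$S_i(u)^2=\frac1n\sum_{k=0}^{L}2^k\delta_{k,i}(u)^2,\qquad L=\lfloor\log_2n\rfloor.$$

\begin{lemma}\label{lemB}
Let $N,n\ge1$ and $G(u)=(G_1(u_1),\dots,G_N(u_N))$, where each $G_i$ is Lipschitz. Then, for every bisection scheme,
$$\T_n(G_\#\lambda)\preceq\sum_{i=1}^N\int|G_i'(u_i)|^pS_i(u)^p\,\d u.$$
\end{lemma}

\begin{proof}
Let $f_k(u)=2^k\lambda_n(R_k(u))$. Couple $\lambda_n$ with $f_L\lambda$ through the centers $c(u)$ of the boxes $R_L(u)$. Both measures have expectation $\lambda$. Hardy's inequality
$$\int_0^h|g(u)-g(h)|^p\,\d u\le p^p\int_0^hu^p|g'(u)|^p\,\d u,$$
applied on each half of each side, gives
\begin{align*}
\E\big[\W_p(G_\#\lambda_n,G_\#(f_L\lambda))^p\big]
&\preceq\sum_i\int|G_i(u_i)-G_i(c_i(u))|^p\,\d u\\
&\preceq\sum_i\int|G_i'|^p\delta_{L,i}^p\,\d u.
\end{align*}
This has the required form, since $\delta_{L,i}^2\le2S_i^2$.

Suppose that $R\in\mathcal R_k$ is halved in direction $i$. Let $h_R$ be $1$ on its lower half, $-1$ on its upper half and $0$ elsewhere. Then $h_R=\partial_i(\delta_{k,i}\mathbf 1_R)$, and $f_{k+1}-f_k=2^k\lambda_n(h_R)h_R$ on $R$. Define
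$$\xi_i(u)=\lambda_n(g_{i,u}),\qquad g_{i,u}=\sum_k2^k\delta_{k,i}(u)h_{R_k(u)},$$
where the sum is over those $k<L$ for which $R_k(u)$ is halved in direction $i$. For every Lipschitz function $\varphi$ we then have
$$\int\varphi\,(f_L-1)\,\d u=-\int\nabla\varphi\cdot\xi\,\d u.$$
The functions $h_R$ are centered and mutually orthogonal, so $\lambda(g_{i,u}^2)\le nS_i(u)^2$. By the Cauchy--Schwarz inequality, $\|g_{i,u}\|_\infty\le\sqrt2\,nS_i(u)$. Bernstein's inequality now gives
\begin{equation}\label{xi}
\E|\xi_i(u)|^p\preceq S_i(u)^p.
\end{equation}

Let $\rho_s=1-s+sf_L\ge1-s$ and $w=(G_i'\xi_i)_{i\le N}$. The curve $G_\#(\rho_s\lambda)$, $0\le s\le1$, solves the continuity equation whose velocity is the conditional expectation of $-w/\rho_s$ given $G$ under $\rho_s\lambda$. The $L^p$ norm of this velocity is at most $(1-s)^{1/p-1}\|w\|_{L^p(\lambda)}$, and it bounds the speed of the curve in $\W_p$ by \cite[Theorem 8.3.1]{AGS}. Hence
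$$\W_p(G_\#(f_L\lambda),G_\#\lambda)\le p\|w\|_{L^p(\lambda)},$$
and \eqref{xi} completes the proof.
\end{proof}

For a quantile function $Q$ and a real number $m>0$, define
$$J(G)=\int_0^1\bar u^{p/2}|G'(u)|^p\,\d u,\qquad
\K(Q,m)=\inf_G\Big\{\int_0^1|Q-G|^p\,\d u+m^{-p/2}J(G)\Big\},$$
where $G$ ranges over Lipschitz functions on $(0,1)$.

\begin{lemma}\label{lemK}
If $\nu\in\mathcal P_p(\R)$ has quantile function $Q$, then $\T_m(\nu)\asymp\K(Q,m)$ for all $m\in\mathbb N$.
\end{lemma}

\begin{proof}
For $N=1$ and sample size $m$, we have
$$S_1(u)^2\le\frac1m\sum_{k\ge0}2^k\min\{\bar u,2^{-k}\}^2\preceq\frac{\bar u}{m}.$$
So Lemma \ref{lemB} and \eqref{lip} give the upper bound, which also follows from \cite{BL}.

For the lower bound, let $q_j$ be the mean of $Q$ over $(\frac{j-1}m,\frac jm)$, and put
$$\pi_j(v)=\binom{m-1}{j-1}v^{j-1}(1-v)^{m-j},\qquad \Phi(v)=\sum_{j=1}^m\pi_j(v)|q_j-Q(v)|^p.$$
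The $j$-th uniform order statistic $U_{(j)}$ has density $m\pi_j$. The monotone coupling is optimal, so Jensen's inequality gives
$$\T_m(\nu)=\sum_{j=1}^m\E\int_{(j-1)/m}^{j/m}|Q(u)-Q(U_{(j)})|^p\,\d u\ge\int_0^1\Phi(v)\,\d v.$$
The polynomial $H=\sum_jq_j\pi_j$ satisfies $|H-Q|^p\le\Phi$. Since $\sum_j\pi_j'=0$,
$$H'(v)=\sum_{j=1}^m\pi_j(v)\big(q_j-Q(v)\big)\frac{j-1-(m-1)v}{v(1-v)}.$$
If $\bar v\ge1/(4m)$, a centered binomial variable with parameters $m-1$ and $v$ has $L^{p/(p-1)}$ norm $\preceq\sqrt{m\bar v}$. For such $v$, H\"older's inequality yields $(\bar v/m)^{p/2}|H'(v)|^p\preceq\Phi(v)$.

Choose $v_0\in[\frac1{4m},\frac1{2m}]$ with $\Phi(v_0)\le4m\T_m(\nu)$. On $(0,v_0]$ we have $\pi_1\ge1/2$, and hence $|Q-q_1|^p\le2\Phi$. Therefore
$$\int_0^{v_0}|Q(v)-H(v_0)|^p\,\d v\preceq\int_0^{v_0}\big[\Phi(v)+\Phi(v_0)\big]\,\d v\preceq\T_m(\nu).$$
Choose $v_1$ near $1$ in the same way. The continuous function $G$ that equals $H$ on $[v_0,v_1]$ and is constant on either side shows that $\K(Q,m)\preceq\T_m(\nu)$.
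\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Write $\theta_i=1/d_i\le1$. \textsc{Parts} (1)--(3) prove (i), and \textsc{Parts} (4)--(5) prove (ii).

\underline{\textsc{Part} (1)}. Tails. For $m\ge2$, a uniform sample of size $m$ avoids $(0,1/m)$ with probability at least $1/4$. Hence
\begin{equation}\label{tail}
\int_0^{1/m}|Q_i(1/m)-Q_i(u)|^p\,\d u\le4\T_m(\nu_i),
\end{equation}
and similarly near $1$. With \eqref{hyp}, this gives $Q_i(2^{-j})-Q_i(2^{-j-1})\preceq2^{j(1-\theta_i)/p}$, so that
$$|Q_i(u)|\preceq\bar u^{-(1-\theta_i)/p}\log(1/\bar u).$$
Thus $\mu$ has a finite $q$-th moment whenever $1-p/q<1/d_*$.

By \cite[Theorem 1]{FG}, a finite moment of order $q>p$ implies
$$\T_n(\mu)\preceq n^{-\min\{1/2,p/N\}}\log(1+n)+n^{-(1-p/q)},$$
apart from one exceptional value of $q$. In view of \eqref{easyD}, this proves (i) when $d_*\ge2$.

Assume now that $d_*<2$. Then $\mu$ has a finite moment of order $2p$. By monotonicity, we may suppose that $n\ge2$ is a power of $2$. Freeze each $Q_i$ outside $[1/n,1-1/n]$. By \eqref{tail} and \eqref{lip}, this changes $\T_n(\mu)^{1/p}$ by $O(n^{-1/(pd_*)})$, which is acceptable since $D\ge d_*$. The new factors are $1$-Lipschitz images of the old ones, so \eqref{hyp} holds with the same constants. Their moments of order $2p$ remain bounded, and now $|Q_i|\preceq n$. Moreover,
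\begin{equation}\label{Kbound}
\K(Q_i,m)\preceq m^{-\theta_i}\qquad\text{for all real }m>0.
\end{equation}
This follows from Lemma \ref{lemK} if $m\ge1$, and by taking $G=0$ if $m<1$. Below, $\lessapprox$ means $\preceq$ up to a fixed power of $\log n$.

\underline{\textsc{Part} (2)}. Refining one coordinate. Let $F_i$ be the distribution function of $\nu_i$, and let $\mathcal I_i^0=\{(0,1)\}$. For $l\ge1$, obtain the partition $\mathcal I_i^l$ by cutting $(0,1)$ at
\begin{itemize}
\item every $u$ with $\bar u\ge1/n$ and $2^l\log_2\bar u\in\mathbb Z$;
\item every $F_i(x)$ with $2^l\log_2(1+|x|)\in\mathbb Z$.
\end{itemize}
These partitions are nested, and $\mathcal I_i^l$ has $\lessapprox2^l$ intervals. By the first kind of cut, every $I\in\mathcal I_i^l$ on which $Q_i$ is not constant satisfies
\begin{equation}\label{masscut}
\operatorname{dist}(u,\partial I)\preceq2^{-l}\bar u,\qquad u\in I.
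\end{equation}
By the second kind, there is a function $c_{i,l}$, constant on each $I\in\mathcal I_i^l$, with $|Q_i-c_{i,l}|\preceq2^{-l}(1+|Q_i|)$. Hence
\begin{equation}\label{spacecut}
\int_0^1|Q_i-c_{i,l}|^{2p}\,\d u\preceq2^{-2pl}.
\end{equation}
Both estimates also hold for $l=0$, with $c_{i,0}=0$.

For $\mathbf l=(l_1,\dots,l_N)$, let $f_{\mathbf l}$ be the density that equals $\lambda_n(R)/|R|$ on each box $R$ of $\mathcal I_1^{l_1}\times\cdots\times\mathcal I_N^{l_N}$. Let $\mu^{\mathbf l}=Q_\#(f_{\mathbf l}\lambda)$. Let $\mathbf l'$ be obtained by increasing $l_i$ by one, and put $\varepsilon^2=2^{l_1+\cdots+l_N}/n$. We claim that
\begin{equation}\label{step}
\E\big[\W_p(\mu^{\mathbf l'},\mu^{\mathbf l})^p\big]\lessapprox
\min\big\{\varepsilon2^{-pl_i},\ (\varepsilon2^{-l_i})^{2\theta_i}\big\}.
\end{equation}
Write a box of the coarser partition as $R=I\times R'$, where $I$ is its $i$-th side. On $R$, the two densities have equal mass and depend only on $u_i$. So it suffices to move the $i$-th coordinate inside each box.

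Two measures $\sigma,\sigma'$ of equal mass on $\R$ can be coupled at cost at most $2^{p-1}\int|x-c|^p\,\d|\sigma-\sigma'|$, for any $c\in\R$. Indeed, one may leave their common part in place. Since $f_{\mathbf l}$ is an orthogonal projection of $f_{\mathbf l'}$,
$$\E\int(f_{\mathbf l'}-f_{\mathbf l})^2\,\d u\le\E\int(f_{\mathbf l'}-1)^2\,\d u\lessapprox\varepsilon^2.$$
By the Cauchy--Schwarz inequality and \eqref{spacecut}, the left side of \eqref{step} is therefore
$$\preceq\E\int|Q_i-c_{i,l_i}|^p\,|f_{\mathbf l'}-f_{\mathbf l}|\,\d u\lessapprox\varepsilon2^{-pl_i}.$$

For the second bound, let $M=n\lambda_n(R)$, and let $\nu_I$ be the image under $Q_i$ of the uniform law on $I$. Given $M\ge1$, the $i$-th coordinates of the points in $R$ are independent and uniform on $I$. Their histogram on $\mathcal I_i^{l_i+1}$ is the conditional expectation of their empirical measure given the counts. By convexity, the expected cost in $R$ given $M$ is at most $\frac Mn\T_M(\nu_I)$. Lemma \ref{lemK}, rescaled to $I$, shows that for every Lipschitz $G$,
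$$\T_M(\nu_I)\preceq\frac1{|I|}\int_I\Big[|Q_i-G|^p+\Big(\frac{|I|\operatorname{dist}(u,\partial I)}{M}\Big)^{p/2}|G'|^p\Big]\d u.$$
We have $\E[M^{1-p/2};M\ge1]\preceq(n|R|)^{1-p/2}$. For $p\le2$ this is Jensen's inequality. For $p>2$ it is trivial if $n|R|\le1$, and follows from Chernoff's bound otherwise. So the expected cost in $R$ is
$$\preceq|R'|\int_I\Big[|Q_i-G|^p+\Big(\frac{\operatorname{dist}(u,\partial I)}{n|R'|}\Big)^{p/2}|G'|^p\Big]\d u,$$
and it is zero if $Q_i$ is constant on $I$.

For fixed $R'$, sum over $I$, use \eqref{masscut} and optimize over $G$. By \eqref{Kbound}, the total expected cost is
$$\preceq\sum_{R'}|R'|\,\K\big(Q_i,2^{l_i}n|R'|\big)\preceq(2^{l_i}n)^{-\theta_i}\sum_{R'}|R'|^{1-\theta_i}.$$
There are $\lessapprox n\varepsilon^22^{-l_i}$ boxes $R'$, and their volumes sum to $1$. As $\theta_i\le1$, H\"older's inequality shows that the last sum is $\lessapprox(n\varepsilon^22^{-l_i})^{\theta_i}$. This proves \eqref{step}.

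\underline{\textsc{Part} (3)}. The order of refinement. Put $\Lambda=(\log_2n)/D$ and $l_j(t)=\lfloor\Lambda\kappa_j(t)\rfloor$. As $t$ decreases from $d_*/2$ to $0$, each $l_j(t)$ increases from $0$ to $\lfloor\Lambda/p\rfloor$. Performing simultaneous jumps one at a time, we obtain a chain of $O(\log n)$ refinements that starts at $\mu^{\mathbf 0}=\mu$.

Consider a refinement of coordinate $i$ that occurs at $t$. Then $\kappa_i(t)>0$, and $|l_j-\Lambda\kappa_j(t)|\le1$ for all $j$. By \eqref{defD}, $\varepsilon\preceq2^{-\Lambda t}$. Also, either $t+p\kappa_i(t)=1$ or $2\theta_i(t+\kappa_i(t))=1$. In both cases the right side of \eqref{step} is $\preceq2^{-\Lambda}=n^{-1/D}$.

At the end of the chain, couple $\lambda_n$ and $f_{\mathbf l}\lambda$ within each box. Both have expectation $\lambda$, so \eqref{spacecut} gives
$$\E\big[\W_p(\mu_n,\mu^{\mathbf l})^p\big]\preceq\sum_i\int_0^1|Q_i-c_{i,l_i}|^p\,\d u\preceq2^{-\Lambda}.$$
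The triangle inequality yields $\T_n(\mu)\lessapprox n^{-1/D}$, which proves (i).

\underline{\textsc{Part} (4)}. The endpoint examples. The uniform law on $(0,1)$ satisfies \eqref{hyp}, since $d_i\ge2/p$. Also $\T_n(\lambda)\succeq n^{-p/N}$, because $n$ balls of radius $cn^{-1/N}$ cover at most half of the cube when $c$ is small. This settles the case $D=N/p$.

Suppose that $D=d_*>N/p$, and put $\theta=1/d_*<p/2$. For an index $i$ with $d_i=d_*$, take $Q_i'(u)=u^{(\theta-1)/p-1}$. Take the other factors uniform. By scaling, the left side of \eqref{tail} is a positive constant times $m^{-\theta}$. The function $G(u)=Q_i(u\vee\frac1m)$ has $J(G)\preceq m^{p/2-\theta}$. Thus Lemma \ref{lemK} and \eqref{tail} give $\T_m(\nu_i)\asymp m^{-\theta}$. Projecting on the $i$-th coordinate, we get $\T_n(\mu)\succeq n^{-1/D}$.

\underline{\textsc{Part} (5)}. The main example. Let $D>\max\{d_*,N/p\}$. By \eqref{easyD}, $d_*<2$. The maximum in \eqref{defD} is attained at some $t\in(0,d_*/2)$. Write $\kappa_i=\kappa_i(t)$, and call $i$ \emph{active} if $\kappa_i>0$. Any index with $d_i=d_*$ is active. We take the inactive factors uniform, and insert thin regions of low density at all scales into the active ones.

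For $l\in\mathbb N$ and a small constant $c_0\in(0,1/2)$ chosen below, put
$$k_{i,l}=\lceil2^{l\kappa_i}\rceil,\qquad h_{i,l}=\frac{c_02^{-lt}}{k_{i,l}},\qquad r_l=2^{-l(1-t)/p}.$$
For active $i$, let $A_{i,l}$ be the set of points of $(0,1)$ within distance $h_{i,l}$ of $k_{i,l}^{-1}\mathbb Z$. It has measure $2c_02^{-lt}$. Define
$$g_{i,l}(u)=\frac{r_l}{h_{i,l}}\big|A_{i,l}\cap(0,u)\big|,\qquad Q_i(u)=u+\sum_{l\ge1}l^{-2}g_{i,l}(u),$$
and extend these functions by constants outside $[0,1]$. Since $g_{i,l}(1)=2k_{i,l}r_l\le4$, the function $Q_i$ is bounded and continuous. As $Q_i(u)-u$ is nondecreasing on $[0,1]$, the law $\nu_i$ has density at most $1$.

We check \eqref{hyp}, omitting the indices $i,l$ from $g,k,h,r$. For $0<s\le2$,
$$\int_\R\big[g(u+s)-g(u)\big]\d u=2krs,\qquad 0\le g(u+s)-g(u)\preceq r\min\{s/h,\,1+ks\}.$$
Moreover $hkr^p=c_02^{-l}\preceq h^{2\theta_i}$, because $t+\kappa_i\le d_i/2$. Since $1\le2\theta_i\le p$, it follows that
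$$\|g(\cdot+s)-g\|_{L^p(\R)}^p\preceq hkr^p\min\{(s/h)^p,\,s/h\}+(krs)^p\preceq s^{2\theta_i}.$$
By Minkowski's inequality, $Q_i$ satisfies the same bound.

Let $\Delta_m$ be the Kolmogorov--Smirnov statistic of a uniform sample of size $m$. The empirical quantile function of that sample differs from the identity by at most $\Delta_m$. As $Q_i$ is monotone, the Dvoretzky--Kiefer--Wolfowitz inequality gives
$$\T_m(\nu_i)\le\E\int_0^1\big[Q_i(u+\Delta_m)-Q_i(u-\Delta_m)\big]^p\d u\preceq\E\Delta_m^{2\theta_i}\preceq m^{-\theta_i}.$$

For the lower bound, divide the cube into $K=\prod_ik_{i,l}\ge2$ equal boxes, with $k_{i,l}$ subdivisions in direction $i$. Take $n=n_l:=\lceil K4^{lt}\rceil\asymp2^{lD}$. Every coupling of $\lambda$ and $\lambda_n$ moves mass at least $\frac12\sum_R|\lambda_n(R)-1/K|$ between different boxes. Since $n\ge K$, comparing the second and fourth moments of a centered binomial variable shows that this quantity has expectation at least $c_12^{-lt}$, where $c_1\in(0,1)$ is an absolute constant.

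Choose $c_0=c_1/(4N)$. The set of $u$ with $u_i\in A_{i,l}$ for some active $i$ then has measure at most $\frac12c_12^{-lt}$. If $u$ is outside this set and $v$ is in another box, then $|Q(u)-Q(v)|\ge l^{-2}r_l$. Since $Q$ is injective, couplings of $\mu$ and $\mu_n$ correspond to couplings of $\lambda$ and $\lambda_n$. Therefore
$$\T_{n_l}(\mu)\ge\tfrac12c_12^{-lt}(l^{-2}r_l)^p=\tfrac12c_1l^{-2p}2^{-l}.$$
The monotonicity of $\T_n(\mu)$ gives (ii) for all $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
For (i), it suffices to construct a bisection scheme such that
\begin{equation}\label{slice}
\int S_i(u)^p\prod_{j\ne i}\d u_j\preceq\Big(\frac{\bar u_i}{m(n)}\Big)^{p/2}
\end{equation}
for every $i$ and almost every $u_i$. Indeed, Lemma \ref{lemB} then gives $\T_n(G_\#\lambda)\preceq m(n)^{-p/2}\sum_iJ(G_i)$. By \eqref{lip}, the left side of \eqref{tensor} is $\preceq\sum_i\K(Q_i,m(n))$, and Lemma \ref{lemK} concludes.

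\underline{\textsc{Part} (1)}. The scheme. Fix $b\in(0,1]$. For a dyadic interval $I\subset(0,1)$, put
$$s(I)=\sup_{u\in I}\bar u,\qquad \phi(I)=|I|s(I)^{-b}.$$
If $I'$ is a half of $I$, then $s(I)/2\le s(I')\le s(I)$, and so $\phi(I)/2\le\phi(I')\le\phi(I)$. In each box, halve a side on which $\phi$ is largest.

Let $R_k(u)=I_1\times\cdots\times I_N$ and $\eta=\max_j\phi(I_j)$. By induction on $k$, all $\phi(I_j)$ lie in $[\eta/2,\eta]$. Since $\bar u_i\le s(I_i)\le\bar u_i+|I_i|$, we obtain
\begin{equation}\label{greedy}
\delta_{k,i}(u)\le\min\{\bar u_i,|I_i|\}\le\frac{2\bar u_i|I_i|}{s(I_i)}\le2\eta\bar u_i^b,\qquad
2^{-k}\ge\Big(\frac\eta2\Big)^N\prod_js(I_j)^b.
\end{equation}

\underline{\textsc{Part} (2)}. The case $p\le2N-2$. Take $b=N/(2N-2)$ and write $P=\prod_{j\ne i}\bar u_j$. Eliminating $\eta$ from \eqref{greedy} gives
$$\delta_{k,i}(u)\le4\cdot2^{-k/N}\bar u_i^{1/2}P^{-1/(2N-2)}.$$
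We have $n^{-1}\sum_{k\le L}2^{k(1-2/N)}\preceq1/m_0(n)$, and also $S_i^2\le2\bar u_i^2\le\bar u_i$. Consequently,
$$S_i(u)^p\preceq\bar u_i^{p/2}\min\big\{1,\ aP^{-p/(2N-2)}\big\},\qquad a=m_0(n)^{-p/2}\le1.$$
If $p<2N-2$, this power of $P$ is integrable, and \eqref{slice} follows. If $p=2N-2$, we use $\min\{1,a/P\}\le a\prod_{j\ne i}(\bar u_j\vee a)^{-1}$. The integral of the right side is $\preceq a(\log n)^{N-1}=a(\log n)^{p/2}$, which again gives \eqref{slice}.

\underline{\textsc{Part} (3)}. The case $p>2N-2$. Take $b=\frac12+\frac1p<1$, and put $\sigma=\frac p2+N-1$. Since
$$b\sigma-N=\frac{(p-2)(p-2N+2)}{4p}>0,$$
we can fix $q\in(1,b\sigma/N)$.

Write $v=2^{-k}$ and $\tau=\eta^{1/(1-b)}$. From $|I_j|\le2s(I_j)$ and $\phi(I_j)\ge\eta/2$ we get $s(I_j)\succeq\tau$. So \eqref{greedy} implies
\begin{gather*}
\tau^N\prod_j\Big(1\vee\frac{\bar u_j}{\tau}\Big)^b\preceq v,\\
\delta_{k,i}(u)^p\preceq\min\{\bar u_i,\tau^{1-b}\bar u_i^b\}^p\le(\bar u_i\tau)^{p/2}\Big(1\vee\frac{\bar u_i}{\tau}\Big).
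\end{gather*}
In particular $\tau\preceq v^{1/N}$. Raising the first estimate to the power $q/b$ and combining it with the second, we find
$$\delta_{k,i}(u)^p\preceq(\bar u_i\tau)^{p/2}\Big(\frac{v}{\tau^N}\Big)^{q/b}\prod_{j\ne i}\Big(1\vee\frac{\bar u_j}{\tau}\Big)^{-q}.$$
Here $\tau$ depends on $u$. Up to a constant, we may replace the right side by its sum over all $\tau\in2^{\mathbb Z}$ with $\tau\preceq v^{1/N}$. Each factor of the product has integral $\preceq\tau$, since $q>1$. Hence
$$\int\delta_{k,i}(u)^p\prod_{j\ne i}\d u_j\preceq\bar u_i^{p/2}v^{q/b}\sum_\tau\tau^{\sigma-Nq/b}\preceq\bar u_i^{p/2}v^{\sigma/N}.$$
Let $\gamma=2\sigma/(Np)<1$, which is the exponent in \eqref{defm}. Minkowski's inequality in $L^{p/2}$ gives
$$\Big(\int S_i(u)^p\prod_{j\ne i}\d u_j\Big)^{2/p}\preceq\frac{\bar u_i}{n}\sum_{k\le L}2^{k(1-\gamma)}\preceq\bar u_in^{-\gamma}.$$
This is \eqref{slice}, and (i) is proved.

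\underline{\textsc{Part} (4)}. Examples for $p\ne2N-2$. By Lemma \ref{lemK}, a law $\nu$ with Lipschitz quantile function $Q$ satisfies $\T_k(\nu)\preceq k^{-p/2}J(Q)$. So for (ii) we need a nonconstant Lipschitz $Q$ with
\begin{equation}\label{goal}
\T_n(\nu^{\otimes N})\succeq m(n)^{-p/2}J(Q).
\end{equation}

If $p<2N-2$, take $\nu$ uniform. For $N\ge3$, use the bound $\T_n(\lambda)\succeq n^{-p/N}$ noted above. For $N=2$, use the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, by which
\begin{equation}\label{akt}
\E\,\W_1(\lambda_M,\lambda)\succeq\sqrt{(\log M)/M},\qquad M\ge2.
\end{equation}

If $p>2N-2$, take $Q(u)=\min\{u/\tau,1\}$ with $\tau=n^{-1/N}$. Then $J(Q)\le\tau^{1-p/2}$. The set $[0,1)^N$ has mass $1/n$ under $\nu^{\otimes N}$, so it contains no sample point with probability at least $1/4$. On that event, the mass $2^{-N}/n$ of $[0,1/2]^N$ must travel at least $1/2$. Thus
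$$\T_n(\nu^{\otimes N})\succeq\tau^N=\tau^\sigma\tau^{1-p/2},$$
and \eqref{goal} follows because $\tau^\sigma\asymp m(n)^{-p/2}$.

\underline{\textsc{Part} (5)}. The example for $p=2N-2$. Let $\ell=\lfloor(\log_2n)/(4N)\rfloor$. Take $Q$ continuous and constant on $(0,2^{-\ell})$, with
$$Q'=2^{jN/p}\quad\text{on }(2^{-j},2^{1-j}),\qquad j=1,\dots,\ell.$$
Since $N=p/2+1$, we have $J(Q)\preceq\ell$. The images of the products of these intervals are $\ell^N$ disjoint boxes. On each such box $B$, the law $\mu=\nu^{\otimes N}$ has some mass $w\ge n^{-1/4}$ and constant density $w^{N/p}\ge w$. The sides of $B$ have length at least $n^{-1/(4N)}$.

Suppose that $N\ge3$, and let $r=c(nw^{N/p})^{-1/N}\le cn^{-3/(4N)}$ with $c$ small. For large $n$, at least half of the mass of $B$ lies farther than $r$ from $\partial B$. Each such point has no sample point within distance $r$ with probability at least $1/2$. So $B$ contributes $\succeq wr^p\asymp n^{-p/N}$ to $\T_n(\mu)$. Hence $\T_n(\mu)\succeq\ell^Nn^{-p/N}$, which gives \eqref{goal}.

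Finally, let $N=p=2$, so that the boxes are unit squares. We first note that, for large $M$, \eqref{akt} remains true if the dual formula for $\W_1$ is restricted to functions vanishing on the boundary of the square. To see this, let $f$ be $1$-Lipschitz with $f(0)=0$, and put $\tilde f(x)=\min_y\{f(y)+|x-y|\}$, with $y$ ranging over the boundary. Then $(f-\tilde f)/2$ is $1$-Lipschitz and vanishes on the boundary. The function $\tilde f$ depends contractively, in the uniform norm, on the boundary values of $f$. So the class of all $\tilde f$ has metric entropy $O(1/\epsilon)$ at scale $\epsilon$. Dudley's bound gives $\E\sup_f|(\lambda_M-\lambda)(\tilde f)|\preceq M^{-1/2}$, which is negligible in \eqref{akt}.

Let $Z_B$ be the supremum of $(\mu_n-\mu)(f)$ over $1$-Lipschitz functions $f$ vanishing outside $B$. Condition on $M=n\mu_n(B)$. We have $\E|M/n-w|\le\sqrt{w/n}$, and $M\ge nw/2\ge n^{3/4}/2$ with probability tending to one. For large $n$, it follows that
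$$\E Z_B\ge c\sqrt{w(\log n)/n}-\sqrt{w/n}\succeq\sqrt{w(\log n)/n}.$$
If $\pi$ is an optimal coupling of $\mu_n$ and $\mu$, then $Z_B\le\int|x-y|\,[\mathbf 1_B(x)+\mathbf 1_B(y)]\,\d\pi$. By the Cauchy--Schwarz inequality,
$$(\E Z_B)^2\le2w\,\E\int|x-y|^2\big[\mathbf 1_B(x)+\mathbf 1_B(y)\big]\,\d\pi.$$
Dividing by $w$ and summing over the $\ell^2$ squares gives $\T_n(\mu)\succeq\ell^2(\log n)/n$. This proves \eqref{goal} in the last case.
\end{proof}

\end{document}
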